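# A SHORT PROOF OF THE LIMIT LAWS FOR STOCHASTIC APPROXIMATION UNDER $L_p$ LOSS

Claude

*Autonomous unpublished manuscript*

Ying (1990) proved asymptotic normality, a law of the iterated logarithm and three regimes of cumulative regret for the $L_p$ version of the Robbins–Monro procedure. We give a short proof of this theorem under its original assumptions. These include i.i.d. errors with a moment of order $2(p-1)$, a regression function differentiable at the target, and predictable gains asymptotic to the efficient ones. The scaled estimation error is shown to differ from a Brownian motion by a quantity that is negligible relative to a Hölder norm of that Brownian motion. All the limit laws follow from this one estimate.

**1. Introduction.** In the method of Robbins and Monro (1951), responses

$$y_n=M(x_n)+\varepsilon_n \tag{1.1}$$

are observed sequentially, and the rule $x_{n+1}=x_n-a_ny_n$ steers the design toward a zero of the unknown function $M$. Asymptotic normality goes back to Chung (1954) and Sacks (1958). Lai and Robbins (1979) allowed the gains $a_n$ to depend on the data and showed that the cumulative squared error grows logarithmically. To minimize $E|y_n|^p$ for a given $p\ge1$, Ying (1990) introduced the recursion

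$$x_{n+1}=x_n-a_ng(y_n),\qquad g(y)=\operatorname{sgn}(y)|y|^{p-1},\quad g(0)=0. \tag{1.2}$$

His main result, Theorem 2 of that paper, describes the weak and almost sure behavior of (1.2) and is the subject of this note. We do not discuss his separate information bound.

Ying's proof starts from the Lai–Robbins representation of $x_n$ as a martingale sum with random, slowly varying weights. It verifies the hypotheses of a martingale invariance principle and of the iterated logarithm law of Philipp and Stout (1986), and removes the weights by partial summation. Two tightness arguments are needed for the regret when $p<2$, and the regret for $p=2$ is quoted from Lai and Robbins (1979).

The other approaches known to us give part of the theorem or assume more. The method of Fabian (1968), adapted by Renlund (2011), gives asymptotic normality. Pelletier (1998) proves an iterated logarithm law and a quadratic strong law when the noise has more than two moments. Closest to our plan are Kersting (1977), Ruppert (1982) and Zhang (2016), who deduce limit theorems from almost sure approximations. Zhang's Theorem 3.1 gives a Gaussian approximation with a polynomially smaller error, but requires polynomial rates in the linearization and in the conditions on the noise. No such rates are assumed here.

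We avoid the need for rates by measuring the error against a *random* scale $H(t)$, built from the Hölder norm of the approximating Brownian motion. The errors caused by the nonlinearity, the random gains and the embedding are all $o(H(t))$, path by path. Since $H$ scales as Brownian motion does, this one bound is negligible in every limit law. The representation theorem, slow variation, truncations, invariance principles and tightness arguments are then unnecessary, and the three regret regimes, including $p=2$, come from a single formula. The tools used are martingale convergence, Skorokhod's embedding of one random variable, the ergodic theorem and standard properties of Brownian motion.

Several ingredients are borrowed. Transferring limit laws by embedding is the method of Strassen (1964, 1967). The consistency argument is that of Robbins and Siegmund (1971). An identity of the form (2.12) below appears in Renlund [(2011), (1.5)], and the use of a crude preliminary rate is familiar [cf. Kersting (1977) and Zhang (2016)]. For the ergodic theorem in logarithmic time see Brosamler (1988), and for iterated logarithm laws in Hölder norm see Baldi, Ben Arous and Kerkyacharian (1992). Our contribution is the use of $H$ as a common scale for all the errors.

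Section 2 states the results and proves the approximation. Section 3 derives the limit laws.

**2. $L_p$ procedures and Brownian approximation.** Fix $p\ge1$. Let $M$ be a Borel function, and let the $\varepsilon_n$ be i.i.d. with distribution function $F$, independent of $x_1$. Put $\mathcal F_n=\sigma(x_1,\varepsilon_1,\dots,\varepsilon_n)$. Let $m$ minimize $\int(|t-m|^p-|t|^p)\,dF(t)$; the term $|t|^p$ only serves to keep the integral finite. Write

$$R(x)=M(x)+m,\qquad e_n=\varepsilon_n-m,\qquad e=e_1,$$

so that $y_n=R(x_n)+e_n$, and let $\theta$ satisfy $R(\theta)=0$. Ying's conditions on the model are as follows.

(2.1a) $\inf_{\alpha\le|x-\theta|\le1/\alpha}(x-\theta)R(x)>0$ for all $0<\alpha<1$.

(2.1b) $|M(x)|^{p-1}\le K(1+|x|)$ for a constant $K$.

(2.1c) $E|\varepsilon_1|^{2(p-1)}<\infty$.

(2.1d) $M'(\theta)$ exists.

(2.1e) If $p<2$, then $F'(m)$ exists; if $p=1$, it is positive.

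Set

$$\kappa=\begin{cases}2F'(m),&p=1,\\ (p-1)E|e|^{p-2},&p>1,\end{cases}\qquad b=\kappa M'(\theta),\qquad s=\{Eg(e)^2\}^{1/2},$$

with $\kappa=1$ when $p=2$. Lemma 1 shows that $\kappa$ is finite. The condition on the gains is

(2.1f) $a_n\ge0$ is $\mathcal F_{n-1}$-measurable and $nba_n\to1$ a.s.

It forces $b>0$, and hence $\kappa>0$. Let $\sigma=s/b$. This is Ying's $\sigma_p$; note that $s=1$ when $p=1$.

For a standard Brownian motion $B$ and $t>0$, define

$$H(t)=t^{1/2}+t^{1/4}\sup_{0\le v<w\le2t}\frac{|B(w)-B(v)|}{(w-v)^{1/4}}.$$

This is finite a.s., $H(t)/t^{1/4}$ is nondecreasing, and

$$|B(w)-B(v)|\le H(t)\left|\frac{w-v}{t}\right|^{1/4},\qquad 0\le v,w\le2t. \tag{2.2}$$

In particular, $|B(t)|\le H(t)$.

THEOREM 1. *Under* (2.1a)–(2.1f), *the procedure* (1.1)–(1.2) *can be constructed, without changing its law, together with a standard Brownian motion $B$ such that*

$$t\,(x_{\lceil t\rceil}-\theta)=\sigma B(t)+o(H(t))\quad\text{a.s. as }t\to\infty. \tag{2.3}$$

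THEOREM 2 [Ying (1990)]. *Under* (2.1a)–(2.1f),

$$\sqrt n\,(x_n-\theta)\to_{\mathscr D}N(0,\sigma^2), \tag{2.4}$$

$$\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\;|x_n-\theta|=\sigma\quad\text{a.s.} \tag{2.5}$$

*The sums $L_n=\sum_{i=1}^n|x_i-\theta|^p$ satisfy*

$$n^{p/2-1}L_n\to_{\mathscr D}\sigma^p\int_0^1\frac{|B(t)|^p}{t^p}\,dt\qquad\text{if }1\le p<2, \tag{2.6}$$

$$L_n/\log n\to\sigma^2\quad\text{a.s.}\qquad\text{if }p=2, \tag{2.7}$$

$$\sup_nL_n<\infty\quad\text{a.s.}\qquad\text{if }p>2. \tag{2.8}$$

*Statements* (2.6)–(2.8) *also hold with the regret $\sum_{i=1}^n|y_i-e_i|^p$ in place of $L_n$ and $|M'(\theta)|\sigma$ in place of $\sigma$.*

REMARK 1. We use the martingale strong law in the following form [Chow (1965)]. If $d_n$ is adapted, $E(d_n\mid\mathcal F_{n-1})=0$ and $\gamma>0$, then

$$\sum_n n^{-2\gamma}E(d_n^2\mid\mathcal F_{n-1})<\infty\ \text{ a.s.}\quad\Longrightarrow\quad\sum_{j\le n}d_j=o(n^\gamma)\ \text{ a.s.} \tag{2.9}$$

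Unconditional moments are not required: stop before the series on the left exceeds a fixed level, and apply $L_2$ martingale convergence and Kronecker's lemma.

REMARK 2. Skorokhod's theorem states that for every law with mean 0 and variance 1 there is a stopping time $\tau=\tau(B)$ such that $E\tau=1$ and $B(\tau)$ has that law [Billingsley (1995), Section 37].

Three lemmas prepare the proof of Theorem 1. The first concerns the nondecreasing function $\psi(r)=Eg(e+r)$.

LEMMA 1. *Under* (2.1c) *and* (2.1e), *we have $\psi(0)=0$, $\psi'(0)=\kappa<\infty$ and $E[g(e+r)-g(e)]^2=O(|r|)$ as $r\to0$.*

PROOF. The equation $\psi(0)=0$ is the first order condition for $m$. When $p=1$, it holds because $F$ is continuous at the median $m$. Let $D(r)=g(e+r)-g(e)$ for $|r|\le1$.

If $p\ge2$, then $|D(r)|\le(p-1)|r|(1+|e|)^{p-2}$, and the last factor is square integrable. This gives the second moment bound and, by dominated convergence, the derivative.

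If $1<p<2$, then $P(|e|\le t)=O(t)$ by (2.1e), so $e\ne0$ a.s. and $E|e|^{p-2}<\infty$. Since $|g(1+v)-1|\le2|v|$ for all real $v$,

$$|D(r)|=|e|^{p-1}\,|g(1+r/e)-1|\le2|r|\,|e|^{p-2},$$

and dominated convergence again gives $\psi'(0)=\kappa$. If $p=1$, the derivative is read off from $\psi(r)=1-F(m-r)-F((m-r)-)$. In both of these cases $|D(r)|\le2$ and $rD(r)\ge0$, so $ED(r)^2\le2|\psi(r)|=O(|r|)$. □

The second lemma is a deterministic estimate of Gronwall type.

LEMMA 2. *Suppose that real sequences satisfy $nu_{n+1}=U_n+\sum_{j\le n}\delta_ju_j$ and $\delta_n\to0$. Let $h(n)/n^{1/4}$ be positive and nondecreasing. If $U_n=O(h(n))$, then $nu_{n+1}=U_n+o(h(n))$.*

PROOF. Put $K_n=\max_{j\le n}j|u_j|/h(j)$. For $j\le n$ we have $|u_j|\le K_nh(n)n^{-1/4}j^{-3/4}$. Hence

$$|nu_{n+1}-U_n|\le\rho_nK_nh(n),\qquad\text{where }\rho_n=n^{-1/4}\sum_{j\le n}|\delta_j|j^{-3/4}\to0.$$

It remains to bound $K_n$. Choose $C$ with $|U_n|\le Ch(n)$ for all $n$. Once $\rho_n\le1/4$, the display and $n+1\le2n$ give

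$$K_{n+1}\le\max\{K_n,\,2C+K_n/2\}\le\max\{K_n,\,4C\}.\qquad\square$$

LEMMA 3. *Under* (2.1a)–(2.1f), *the procedure can be constructed, without changing its law, together with a standard Brownian motion $B$ and times $t_n$ such that*

$$-\sum_{j\le n}ja_jg(e_j)=\sigma B(t_n)+O(1),\qquad t_n/n\to1\quad\text{a.s.} \tag{2.10}$$

PROOF. If $s=0$, take any $B$ and $t_n=n$. Otherwise let $\tau$ embed the law of $g(e)/s$. With $V$ uniform on $(0,1)$ and independent of $B$, choose a Borel function $f$ such that $f(B(\tau),V)$ has the law of $e$ and $g(f(B(\tau),V))=sB(\tau)$. For $p>1$ this just inverts $g$. For $p=1$ it uses $V$ to sample $e$ given its sign.

Take $B$, $x_1$ and uniform variables $V_1,V_2,\dots$ independent, and regard $x_1$ and all the $V_j$ as known at time $t_0=0$. Suppose that $e_1,\dots,e_{n-1}$, and hence $a_n$, have been determined by the stopping time $t_{n-1}$. Put $c_n=-nba_n$, or $c_n=1$ if $a_n=0$. By the strong Markov property and scaling,

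$$B_n(t)=\{B(t_{n-1}+c_n^2t)-B(t_{n-1})\}/c_n$$

is a standard Brownian motion independent of the past at $t_{n-1}$. Define

$$\tau_n=\tau(B_n),\qquad e_n=f(B_n(\tau_n),V_n),\qquad t_n=t_{n-1}+c_n^2\tau_n.$$

The pairs $(\tau_n,e_n)$ are i.i.d. and independent of $x_1$, so the procedure has the required law. Thus $c_n^2\to1$ a.s., and the strong law for the nonnegative $\tau_n$ gives $t_n/n\to1$. Finally, $\sigma\{B(t_n)-B(t_{n-1})\}=c_ng(e_n)/b$, which equals $-na_ng(e_n)$ for all large $n$. □

PROOF OF THEOREM 1. Use the construction of Lemma 3 and write $u_n=x_n-\theta$. All limits and order symbols in this proof hold almost surely.

We first show that $u_n\to0$. Since $\psi$ is nondecreasing and $\psi'(0)>0$, $\psi(r)$ has the sign of $r$. Thus $\zeta_n=2a_nu_n\psi(R(x_n))\ge0$ by (2.1a). By (2.1b) and (2.1c), $E(g(y_n)^2\mid\mathcal F_{n-1})\le C(1+u_n^2)$ for a constant $C$, so

$$E(1+u_{n+1}^2\mid\mathcal F_{n-1})\le(1+Ca_n^2)(1+u_n^2)-\zeta_n.$$

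The products $\Pi_n=\prod_{j\le n}(1+Ca_j^2)$ converge. Given $x_1$, the sequence $(1+u_{n+1}^2)/\Pi_n+\sum_{j\le n}\zeta_j/\Pi_j$ is a nonnegative supermartingale. Hence $|u_n|$ converges and $\sum\zeta_n<\infty$. If the limit were positive, (2.1a) would eventually keep $u_n\psi(R(x_n))$ away from 0, contradicting $\sum a_n=\infty$.

Next define $\Delta_n$ by $g(y_n)=\psi(R(x_n))+g(e_n)+\Delta_n$. Lemma 1 and (2.1d) give

$$E(\Delta_n\mid\mathcal F_{n-1})=0,\qquad E(\Delta_n^2\mid\mathcal F_{n-1})=O(|u_n|). \tag{2.11}$$

Together with (2.1f), they also give $na_n\psi(R(x_n))=(1-\delta_n)u_n$ with $\delta_n\to0$. Summing the identity $nu_{n+1}-(n-1)u_n=u_n-na_ng(y_n)$, we obtain

$$nu_{n+1}=U_n+\sum_{j\le n}\delta_ju_j,\qquad U_n=-\sum_{j\le n}ja_j\{g(e_j)+\Delta_j\}. \tag{2.12}$$

We apply Lemma 2 twice. The increments of $U_n$ have conditional variances $O(1)$, so $U_n=o(n^{3/4})$ by (2.9). Lemma 2 with $h(n)=n^{3/4}$ yields $u_n=o(n^{-1/4})$. Then (2.11) and (2.9) give $\sum_{j\le n}ja_j\Delta_j=o(n^{1/2})$. Therefore, by (2.10) and (2.2),

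$$U_n=\sigma B(t_n)+o(n^{1/2})=\sigma B(n)+o(H(n)).$$

In particular $U_n=O(H(n))$. Lemma 2, applied to each path with $h=H$, now yields

$$nu_{n+1}=\sigma B(n)+o(H(n)).$$

For $n<t\le n+1$ we have $t/n\to1$, $|B(n)|\le H(n)\le H(t)$ and $|B(t)-B(n)|\le t^{-1/4}H(t)$. This proves (2.3). □

**3. Limit laws and regret.** Only facts about Brownian motion are needed from here on.

LEMMA 4. *The variable $H(t)/\sqrt t$ has the law of $H(1)$, which has moments of all orders. Almost surely, $H(t)=O(\sqrt{t\log\log t})$ as $t\to\infty$, and*

$$\int_1^n\frac{H(t)^2}{t^2}\,dt=O(\log n),\qquad\int_1^n\frac{B(t)^2}{t^2}\,dt\sim\log n. \tag{3.1}$$

PROOF. The identity in law is Brownian scaling. For the tail of $H(1)$ we use the usual dyadic argument. Let $Z$ be the supremum of $2^{k/4}|B(j2^{-k})-B((j-1)2^{-k})|$ over $k\ge0$ and $1\le j\le2^{k+1}$. Every subinterval of $[0,2]$ splits into such dyadic intervals, at most two of each length. Summing a geometric series gives $H(1)\le1+13Z$. For $x\ge1$,

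$$P(Z>x)\le\sum_{k\ge0}2^{k+1}\exp(-x^22^{k/2}/2)\le C\exp(-x^2/4).$$

Thus all moments are finite, and the Borel–Cantelli lemma gives $H(2^k)=O(\sqrt{2^k\log k})$. Monotonicity extends this bound to all large $t$.

By scaling, $2^{-v/2}H(2^v)$ and $2^{-v/2}B(2^v)$ are stationary, square integrable processes in $v$. The second is an Ornstein–Uhlenbeck process of variance 1, hence ergodic. Divided by $\log n$, the integrals in (3.1) are the averages of the squares of these processes over $0\le v\le\log_2n$. Birkhoff's ergodic theorem gives a finite limit for the first average and the limit 1 for the second. □

PROOF OF THEOREM 2. The assertions depend only on the law of the procedure, so we may assume (2.3). By Lemma 4, its error term is both $o_P(\sqrt t)$ and almost surely $o(\sqrt{t\log\log t})$. The first fact gives (2.4). The second gives (2.5), because $\limsup_{t\to\infty}|B(t)|/\sqrt{2t\log\log t}=1$ a.s.

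Since $|B(t)|\le H(t)$, (2.3) also implies

$$|x_{\lceil t\rceil}-\theta|^p=\sigma^p\frac{|B(t)|^p}{t^p}+o\!\left(\frac{H(t)^p}{t^p}\right)\quad\text{a.s.}$$

Integrating over $[1,n]$, we get, for every $p\ge1$,

$$L_n=\sigma^p\int_1^n\frac{|B(t)|^p}{t^p}\,dt+o(J_n)+O(1)\quad\text{a.s.}, \tag{3.2}$$

where

$$J_n=\int_1^n\frac{H(t)^p}{t^p}\,dt,\qquad EJ_n=E\{H(1)^p\}\int_1^nt^{-p/2}\,dt.$$

If $p>2$, then $\sup_nJ_n$ has finite mean and bounds the integral in (3.2). This proves (2.8). If $p=2$, then (2.7) follows from (3.1) and (3.2).

If $p<2$, then $n^{p/2-1}J_n$ is bounded in mean, so the last two terms of (3.2) are $o_P(n^{1-p/2})$. The integral $\int_0^1|B(t)/t|^p\,dt$ has finite mean, so the lower limit in (3.2) may be changed to 0. By scaling, $n^{p/2-1}\int_0^n|B(t)/t|^p\,dt$ has exactly the law of $\int_0^1|B(t)/t|^p\,dt$. This proves (2.6).

Finally, $y_i-e_i=R(x_i)=(M'(\theta)+o(1))(x_i-\theta)$ a.s., so

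$$\sum_{i=1}^n|y_i-e_i|^p=(|M'(\theta)|^p+o(1))L_n+O(1)\quad\text{a.s.}$$

The three assertions about the regret now follow from (2.6)–(2.8). □

## REFERENCES

BALDI, P., BEN AROUS, G. and KERKYACHARIAN, G. (1992). Large deviations and the Strassen theorem in Hölder norm. *Stochastic Process. Appl.* **42** 171–180.

BILLINGSLEY, P. (1995). *Probability and Measure*, 3rd ed. Wiley, New York.

BROSAMLER, G. A. (1988). An almost everywhere central limit theorem. *Math. Proc. Cambridge Philos. Soc.* **104** 561–574.

CHOW, Y. S. (1965). Local convergence of martingales and the law of large numbers. *Ann. Math. Statist.* **36** 552–558.

CHUNG, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* **25** 463–483.

FABIAN, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* **39** 1327–1332.

KERSTING, G. (1977). Almost sure approximation of the Robbins–Monro process by sums of independent random variables. *Ann. Probab.* **5** 954–965.

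LAI, T. L. and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

PELLETIER, M. (1998). On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Process. Appl.* **78** 217–244.

PHILIPP, W. and STOUT, W. F. (1986). Invariance principles for martingales and sums of independent random variables. *Math. Z.* **192** 253–264.

RENLUND, H. (2011). Limit theorems for stochastic approximation algorithms. arXiv:1102.4741.

ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

ROBBINS, H. and SIEGMUND, D. (1971). A convergence theorem for non-negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. Rustagi, ed.) 233–257. Academic, New York.

RUPPERT, D. (1982). Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. *Ann. Probab.* **10** 178–187.

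SACKS, J. (1958). Asymptotic distribution of stochastic approximation procedures. *Ann. Math. Statist.* **29** 373–405.

STRASSEN, V. (1964). An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete* **3** 211–226.

STRASSEN, V. (1967). Almost sure behavior of sums of independent random variables and martingales. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **2** 315–343.

YING, Z. (1990). Nonlinear stochastic approximation procedures for $L_p$ loss functions. *Ann. Statist.* **18** 1817–1828.

ZHANG, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* **26** 3630–3658. arXiv:1602.05708.
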